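# Minimax rates in polynomial time for generic deep networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks and their ensembles estimate a composition of smooth low-dimensional functions at a rate whose exponent does not depend on the input dimension. The proofs assume that a non-convex empirical risk has been almost minimized. We remove this assumption for generic regression functions. Take a network of any fixed depth whose gates are arbitrary unknown functions of smoothness at least two, each with at most a third as many variables as the input. For almost every choice of its input and output weights, one explicit polynomial-time estimator attains the minimax rate up to a factor $\log^2 n$, uniformly over a neighbourhood of the network. The estimator is an ensemble whose members are trained by convex programs and small exhaustive searches.

## 1 Introduction

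A standard explanation of the success of deep learning is that real regression functions are compositions of simple ones. If the $j$-th constituent has $t_j$ variables and smoothness $\beta_j\ge 1$, then least squares over sparse ReLU networks has risk of order

$$\phi_n=\max_j\, n^{-2\beta_j/(2\beta_j+t_j)}$$

up to logarithms [Sch20]. Methods that use only the smoothness $\beta$ of a function of $d$ variables have the much slower rate $n^{-2\beta/(2\beta+d)}$ [Sto82].

This explanation is incomplete, because the bound also contains the optimization error $\Delta$. Schmidt-Hieber shows that this term cannot be dropped, and leaves its decay as an open problem. Zinchenko and Lishudi [ZL22] ensemble networks by a star procedure and obtain an exact oracle inequality, but it too contains the errors $\Delta_1+\Delta_2$ of two non-convex minimizations. It remains to find out whether any efficient procedure reaches $\phi_n$.

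We show that one does, for all networks outside a negligible set. On a small ball around a typical input, the non-convexity of the problem is confined to a bounded number of real parameters. Once these are guessed, a sequence of convex programs recovers the gates at the optimal rate. There are only polynomially many guesses, so we train a model for each and aggregate the models on held-out data. Near an atypical input we reuse gates that were learned elsewhere on the same level sets.

The *main results* are the following.

- A polynomial-time estimator has risk $O(\phi_n\log^2 n)$ near every network that satisfies a first-order non-degeneracy condition. It knows neither the weights nor the gates, and it needs no initialization (Theorem 3.3).
- The condition holds for *every* choice of gates and inner weights and almost every choice of input and output weights. Around such a network no estimator, whatever its running time, improves on $\phi_n$ (Theorem 3.4).
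- The condition also holds for almost all sufficiently wide monotone networks without skip connections (Proposition 3.5).

For example, with $100$ inputs and univariate gates of smoothness two, the rate is $n^{-4/5}\log^2n$ at any fixed depth, against the classical $n^{-1/26}$.

Section 2 reviews earlier work and Section 3 states the results. Section 4 describes the algorithm, and Section 5 discusses what is left open. All proofs are in Appendix A.

## 2 Related work

### 2.1 Estimation of compositions

*Global minimization.* Dimension-free rates were proved for penalized least squares in [HM07], and for neural networks in [BK19, Sch20, KL21] and recently [NL26]. These results assume an exact or approximate empirical risk minimizer. That they do not cover actual training is noted again in [ZDM26]. Pointwise estimation of a composition of two functions is studied in [JLT09], where the rates do depend on the dimension.

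*Training guarantees.* Dimension-free rates for trained networks are known when there is a single layer of unknown functions, as in projection pursuit [BKW19] and interaction models [KK22]. Other work learns special hierarchical targets as the dimension grows, for example [NDL23]. We know of no published polynomial-time estimator that attains $\phi_n$ for unknown nonparametric gates at arbitrary depth. In nonlinear inverse problems, stability of the linearization has been used to obtain polynomial running time from a good starting point [NW24]. Our local step is in that spirit.

### 2.2 Ideas that we use

*Aggregation.* Training many models and combining them on fresh data is classical. The star algorithm does this with an exact oracle inequality [Aud07, LRS15, ZL22]. Our model is well specified, so selection within small cells is enough.

*Sums of ridge functions.* If such a sum vanishes, its terms are polynomials; we use the proof by directional derivatives from [DS84]. Closedness of spaces of such sums is studied in [PSS79], and compactness of conditional expectations underlies the analysis of backfitting in [BF85]. Lemma A.2 is a version that is uniform over nonlinear perturbations of the ridges. Its proof is a compensated compactness argument [Mur78].

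*Generic instances.* Learning networks is hard in the worst case in high dimension, under cryptographic assumptions [DV21]. Perturbing the instance is the idea of smoothed analysis [ST04]. The covering argument by which we exclude degenerate weights is of the kind used in [SYC91].

## 3 Theoretical results

We observe $n$ independent pairs with $Y_i=f(X_i)+\xi_i$, where $\xi_i$ is standard normal and independent of $X_i$. The inputs lie in an open set $D\subset[-1,1]^d$ with $C^2$ boundary. Their law $P$ has a density on $D$ that is bounded away from zero and infinity. The excess squared risk of a predictor is

$$\mathcal E(\hat f)=\int(\hat f-f)^2\,dP .$$

Fix integers $m,t_1,\dots,t_m\ge1$, exponents $\beta_1,\dots,\beta_m\ge2$ and a bound $K$. Together with $d$, these are the *class parameters*. Put $t=\max_j t_j$. The $\beta$-Hölder norm is the usual one: it controls all derivatives up to order $k=\lceil\beta\rceil-1$, and the $(\beta-k)$-Hölder constants of those of order $k$.

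**Definition 3.1 (Network).** A network computes

$$u_j(x)=A_jx+a_j+\sum_{i<j}w_{ji}z_i(x),\qquad z_j(x)=g_j(u_j(x)),\qquad f(x)=\sum_{j=1}^m b_jz_j(x).$$

The *gate* $g_j:\mathbb R^{t_j}\to\mathbb R$ has $\beta_j$-Hölder norm at most $K$. The *inner weights* are $w_{ji}\in\mathbb R^{t_j}$. The *outer weights* are $A_j\in\mathbb R^{t_j\times d}$, $a_j\in\mathbb R^{t_j}$ and $b_j\in\mathbb R$. All their entries lie in $[-K,K]$. The distance between two networks is the largest of the differences of their weights and the $C^1$ distances of their gates.

Any composition graph can be written in this way. Since $\beta_j\ge2$, the Jacobians $Du_j$ are bounded and Lipschitz. The derivative of the output with respect to $z_j$ is given by backpropagation:

$$c_j(x)=b_j+\sum_{l>j}c_l(x)\,\langle\nabla g_l(u_l(x)),w_{lj}\rangle. \tag{1}$$

Gate $j$ is *critical* at $x\in D$ if $Du_j(x)$ is not onto. It is critical at $x\in\partial D$ if the restriction of $Du_j(x)$ to the tangent space of $\partial D$ is not onto.

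A point $x\in D$ is *transversal* if no gate is critical there and the row spaces of $Du_1(x),\dots,Du_m(x)$ meet pairwise only in $0$. It is *$j$-regular* if, in addition, $c_l(x)\ne0$ for all $l\ge j$.

**Definition 3.2 (Non-degeneracy).** A network is non-degenerate if:

- **(N1)** whenever gate $j$ is not critical at $x\in D$, there is a $j$-regular point $x'$ with $u_j(x')=u_j(x)$;
- **(N2)** at each point of $\overline D$, at most one gate is critical.

Transversality is only pairwise, so the number of gates may be far larger than $d$.

**Theorem 3.3.** *The estimator $\hat f_n$ of Section 4 uses only the data and the class parameters. It is computed and evaluated in $O(n^C)$ arithmetic operations, where $C$ depends only on the class parameters. Every non-degenerate network has a neighbourhood $\mathcal U$ such that*

$$\sup_{\mathcal U}\ \mathbb E\,\mathcal E(\hat f_n)=O(\phi_n\log^2n).$$

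The supremum is over the network that generates the data. The main theorem says that this situation is generic and that the rate is optimal.

**Theorem 3.4.** *Let $d\ge3t$. Fix arbitrary inner weights and arbitrary gates with Hölder norms less than $K$. For Lebesgue almost all outer weights the network is non-degenerate, and there are a neighbourhood $\mathcal U$ of it and constants $c,C'>0$ such that, for all large $n$,*

$$c\,\phi_n\ \le\ \inf_{\tilde f}\,\sup_{\mathcal U}\ \mathbb E\,\mathcal E(\tilde f)\ \le\ \sup_{\mathcal U}\ \mathbb E\,\mathcal E(\hat f_n)\ \le\ C'\phi_n\log^2n .$$

*The infimum is over all estimators, with no restriction on running time.*

So an arbitrarily small random perturbation of the outer weights, with a density, almost surely makes the network efficiently learnable at the minimax rate. The networks at which $\hat f_n$ attains this rate include an open dense set.

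Such a perturbation creates weak connections from the input to every gate and from every gate to the output. They are not always needed.

**Proposition 3.5.** *Let $d\ge3$. Consider a fully connected layered network without skip connections, with univariate gates satisfying $g_j'>0$ and with at least $2d$ gates in each hidden layer. Among such networks with positive inner weights and positive output weights, almost every choice of weights is non-degenerate.*

## 4 Realization

### 4.1 Notation

Put $T=\lceil\log_2n\rceil$ and split the sample into $mT+2$ blocks of equal size. To *fit on a set $B$* means to minimize, up to an additive error $1$, the sum of squared residuals over the points of the current block that lie in $B$.

Let $R$ be a large constant depending only on the class parameters. Every *guessed* number below ranges over the multiples of $2^{-T}$ in $[-R,R]$. Balls and cubes are guessed through their centres and radii. Let $h_l$ be a power of two with $h_l^{\beta_l}\asymp\phi_n^{1/2}$. The definition of $\phi_n$ gives

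$$h_l^{-t_l}=O(n\phi_n).\tag{2}$$

Let $N_l$ be the tensor-product cardinal B-spline of degree $\lceil\beta_l\rceil$ on $\mathbb R^{t_l}$. Given an intercept $q_l$, a slope $s_l$, a number $\lambda\in(0,1]$, a cube $Q_l$ and moments $(\mu_{l\alpha})_{|\alpha|<m}$, let $\mathcal K_l$ be the set of functions

$$g(y)=q_l+\langle s_l,y\rangle+\sum_{\nu\in\mathbb Z^{t_l}}\theta_\nu N_l(y/h_l-\nu)$$

such that $\theta_\nu=0$ unless $h_l\nu\in[-R,R]^{t_l}$, and

$$|\theta_\nu|\le1,\qquad |\theta_\nu-\theta_{\nu'}|\le\lambda h_l\ \text{ for adjacent }\nu,\nu',\qquad \Big|\int_{Q_l}g(y)y^\alpha dy-\mu_{l\alpha}\Big|\le\frac1n .$$

This is a rational polytope of dimension $O(n\phi_n)$. By the differentiation formula for B-splines, each $g\in\mathcal K_l$ satisfies $|\nabla g-s_l|_\infty\le\lambda$ everywhere.

### 4.2 The algorithm

**Step 1: dictionaries of gates.** We build lists $\mathcal D_1,\dots,\mathcal D_m$ in this order. A guess at level $j$ consists of:

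- all weights, a ball $B$ and a number $\lambda$;
- for each $l\ge j$, the parameters of $\mathcal K_l$ and a number $\gamma_l$;
- for each $i<j$, an element $\hat g_i\in\mathcal D_i$, named by the guess that produced it.

Discard the guess if some $\mathcal K_l$ is empty. Otherwise start from arbitrary $\hat g_l\in\mathcal K_l$, $l\ge j$, and repeat the following update $T$ times. Let $\hat u_l$ and $\hat f$ be computed from the guessed weights and the current gates. Fit on $B$ the predictor

$$\Lambda(\tilde g)=\hat f+\sum_{l\ge j}\gamma_l\,(\tilde g_l-\hat g_l)\circ\hat u_l,\qquad \tilde g_l\in\mathcal K_l,\tag{3}$$

and replace $(\hat g_l)_{l\ge j}$ by the minimizer. Add the final $\hat g_j$ to $\mathcal D_j$. Each pair (level, iteration) has its own data block, shared by all guesses.

**Step 2: members of the ensemble.** Guess the weights, a ball $U$, an index $j$, and elements $\hat g_l\in\mathcal D_l$ for $l\ne j$. Fit the remaining gate on $U$ among piecewise polynomials of degree less than $\beta_j$ on the grid of mesh $h_j$ in $[-R,R]^{t_j}$. Their coefficients, in expansions about the centres of the pieces, range over the guessing grid. Arguments outside the cube are first projected onto it. Each guess gives one predictor.

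**Step 3: aggregation.** Cut $[-1,1]^d$ into $T^d$ equal cells. On each cell, use the last block to select the best predictor from Step 2. The result is $\hat f_n$.

### 4.3 Running time

A guess has a bounded number of numerical entries. Hence $|\mathcal D_j|\le n^{O(1)}\prod_{i<j}|\mathcal D_i|$, and all lists have polynomial size.

The predictor (3) is affine in $\tilde g$, so each update is a convex least squares problem over a rational polytope. We round its design matrix and responses to a small inverse power of $n$, and solve it in polynomial time [KTK79].

In Step 2 the input $\hat u_j$ does not depend on gate $j$. Each observation therefore involves exactly one polynomial piece, and the pieces can be optimized separately. Each piece has $n^{O(1)}$ candidates. Step 3 is a search over a list of polynomial size.

## 5 Discussion and limitations

The algorithm shows that the rate is attainable in polynomial time. It is not a practical method, and we report no experiments. The degree of the polynomial is large. The constants in the risk bound, and the sample size from which it holds, depend on the network. We assume a well-specified model, $\beta_j\ge2$ and, for genericity, $d\ge3t$. For inputs on a cube, discarding the points outside a smooth subdomain gives the same rate on any compact subset of the interior.

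We make no claim for degenerate networks. These include unperturbed compositions in which two gates share an input coordinate. The result also says nothing about stochastic gradient descent, or about the errors $\Delta_1,\Delta_2$ in a particular implementation of [ZL22].

*The algorithm as a way to train block architectures.* The update (3) trains all remaining gates at once, with the backpropagated derivatives frozen at constants. On a small ball it contracts the error, once a bounded number of moments of each gate are fixed. That number depends on neither $n$ nor the network, which is why a single polynomial bounds the running time.

*The algorithm as an ensemble.* In [ZL22] ensembling removes the statistical cost of non-convexity. Here it removes the computational cost. Almost all members are useless, and none needs to be accurate everywhere. It is enough that each region has one accurate member.

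## A Proofs

Put $\varepsilon_n=\phi_n^{1/2}\log n$. The only statistical tool in the upper bound is a standard oracle inequality.

**Lemma A.1** ([Sch20, Lemma 4]). *Let $f$ and all functions of a fixed class $\mathcal G$ be bounded by $F\ge1$. Let $\mathcal N$ be the covering number of $\mathcal G$ in the supremum norm at scale $1/k$. If $\hat g\in\mathcal G$ is fitted on a set $B$ from a block of $k$ observations, then, with an absolute constant $C$,*

$$\mathbb E\int_B(\hat g-f)^2dP\le4\inf_{g\in\mathcal G}\int_B(g-f)^2dP+CF^2\,\frac{1+\log\mathcal N}{k}.$$

The cited lemma has no set $B$. Our form follows by applying it to the functions $g1_B+f1_{B^c}$.

We always use the lemma conditionally on the earlier blocks. In all three steps $F$ is bounded in terms of the class parameters, and $k\asymp n/\log n$. In Steps 1 and 2, (2) gives $\log\mathcal N=O(n\phi_n\log n)$. In Step 3 we have $\log\mathcal N=O(T^d\log n)$. So the last term is always $O(\varepsilon_n^2)$.

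The next lemma says that errors in transversal gates cannot cancel, except along polynomials. Let $\mathbb B$ be the open unit ball of $\mathbb R^d$.

**Lemma A.2 (Stability).** *Let $L_l:\mathbb R^d\to\mathbb R^{t_l}$, $l\in J$, be at most $m$ surjective linear maps whose row spaces meet pairwise only in $0$. Let $\bar\gamma_l\ne0$, and let $Q_l^0\subset L_l\mathbb B$ be closed cubes. There are $\eta,C>0$ with the following property. If $|\gamma_l-\bar\gamma_l|\le\eta$ and $\|v_l-L_l\|_{C^1(2\mathbb B)}\le\eta$, then all continuous functions $\delta_l$ satisfy*

$$\sum_l\Big(\|\delta_l\circ v_l\|_{L^2(\mathbb B)}+\|\delta_l\|_{L^2(Q_l^0)}\Big)\le C\Big\|\sum_l\gamma_l\,\delta_l\circ v_l\Big\|_{L^2(\mathbb B)}+C\sum_l\sum_{|\alpha|<m}\Big|\int_{Q_l^0}\delta_l(y)y^\alpha dy\Big| .$$

*Proof.* Suppose that the inequality fails for $\eta=1/k$ and $C=k$, with data $\gamma_l^k,v_l^k,\delta_l^k$. Write $F_l^k=\delta_l^k\circ v_l^k$.

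We use the inverse function theorem in the following form. Suppose that $\Phi_k\to\Phi$ in $C^1$ near $x_0$ and that $D\Phi(x_0)$ is invertible. Then, for large $k$, local inverses of $\Phi_k$ are defined on a fixed small box around $\Phi(x_0)$. They converge in $C^1$, and their images contain a fixed neighbourhood of $x_0$.

*Normalization.* Near any point of $\mathbb B$, complete $v_l^k$ to coordinates by a fixed linear map. A change of variables shows that the $L^2$ norm of $\delta_l^k$ on any compact subset of $L_l\mathbb B$ is $O(\|F_l^k\|_{L^2(\mathbb B)})$. We may therefore normalize so that $\sum_l\|F_l^k\|^2_{L^2(\mathbb B)}=1$. Then $\sum_l\gamma_l^kF_l^k\to0$ in $L^2(\mathbb B)$, and all the moments tend to zero. Along a subsequence, $\delta_l^k$ converges weakly to some $\delta_l$ in $L^2_{\rm loc}(L_l\mathbb B)$.

*The weak limits vanish.* Let $\varphi$ be continuous with small support in $\mathbb B$. In the same coordinates, $\int F_l^k\varphi=\int\delta_l^k\kappa_k$, where the functions $\kappa_k$ converge uniformly and have a common compact support in $L_l\mathbb B$. The limit is $\int(\delta_l\circ L_l)\varphi$. Hence

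$$\sum_l\bar\gamma_l\,\delta_l\circ L_l=0\quad\text{in }\mathbb B .$$

Fix $l$. For $i\ne l$, the assumption on row spaces gives $L_l(\ker L_i)=\mathbb R^{t_l}$. Differentiate the identity, as a distribution, once along an arbitrary vector of $\ker L_i$ for each $i\ne l$. Only the $l$-th term survives, so all derivatives of $\delta_l$ of order $|J|-1$ vanish on $L_l\mathbb B$. Thus $\delta_l$ is a polynomial of degree less than $m$. Its moments on $Q_l^0$ vanish, so $\delta_l=0$.

*Cross terms in the interior.* Let $i\ne l$. Near a point of $\mathbb B$, complete $(v_i^k,v_l^k)$ to coordinates. For $\varphi$ as above,

$$\int F_i^kF_l^k\varphi=\iint\delta_i^k(y)\,\delta_l^k(y')\,\kappa_k(y,y')\,dy\,dy',$$

where the kernels converge uniformly and have a common compact support. The limiting kernel defines a compact operator, and both sequences are weakly null. So the integral tends to zero. By a partition of unity, this holds for every $\varphi\in C_c(\mathbb B)$.

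*Cross terms near the sphere.* A unit vector $x_0$ lies outside at least one of the two row spaces, say that of $L_l$. Then $(v_l^k,\,1-|x|)$ can be completed to coordinates near $x_0$. In these coordinates $F_l^k$ does not depend on $1-|x|$. Hence the integral of $(F_l^k)^2$ over the part of a fixed neighbourhood of $x_0$ where $1-\tau<|x|<1$ is $O(\tau)$, uniformly in large $k$. Compactness of the sphere and the Cauchy–Schwarz inequality give

$$\int_{1-\tau<|x|<1}|F_i^kF_l^k|=O(\sqrt\tau).$$

The last two steps show that $\int_{\mathbb B}F_i^kF_l^k\to0$ for $i\neq l$. Therefore $\liminf_k\|\sum_l\gamma_l^kF_l^k\|^2_{L^2(\mathbb B)}\ge\min_l\bar\gamma_l^2>0$, a contradiction. ∎

Now fix a non-degenerate *reference* network and mark its quantities with bars. Quantities without bars or hats belong to the network that generates the data.

**Lemma A.3 (Recovery of a gate).** *Let $x\in D$ be a point at which gate $j$ of the reference network is not critical. There are a cube $Q$ with $\bar u_j(x)$ in its interior, a neighbourhood $\mathcal U$ of the reference network and a constant $C$ with the following property. For all large $n$ and every network in $\mathcal U$, some guess that does not depend on the data produces $\hat g_j\in\mathcal D_j$ with*

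$$\mathbb E\int_Q(\hat g_j-g_j)^2\le C\varepsilon_n^2 .$$

*Proof.* We use induction on $j$. By (N1) we may assume that $x$ is $j$-regular. No gate is critical at $x$, so the induction hypothesis supplies a cube, a neighbourhood and an estimate $\hat g_i$ for each $i<j$.

Let $r$ be a small power of two, to be fixed independently of $n$. Constants denoted by $C$ or $O(\cdot)$ do not depend on $r$, while $C_r$ may. Let $\mathcal U$ consist of the networks that lie within $r^2$ of the reference network and in all the neighbourhoods just obtained.

*The guess.* For $l\ge j$ put $\bar y_l=\bar u_l(x)$ and $L_l=D\bar u_l(x)$. Fix a cube $Q_l^0\subset L_l\mathbb B$ centred at $0$ with dyadic radius. Choose dyadic $x_0,\ y_l,\ s_l,\ q_l,\ \gamma_l$ within $r^2$ of, respectively,

$$x,\qquad \bar y_l,\qquad \nabla\bar g_l(\bar y_l),\qquad \bar g_l(\bar y_l)-\langle\nabla\bar g_l(\bar y_l),\bar y_l\rangle,\qquad \bar c_l(x).$$

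These numbers lie on the guessing grid for large $n$. Take $B=x_0+r\mathbb B$ and $Q_l=y_l+rQ_l^0$, and guess the true weights to within $1/n$. For small $r$ we have $B\subset D$, and $\bar y_j$ is interior to $Q:=Q_j$.

Let $\chi_l$ be a smooth cutoff at scale $r$ that equals $1$ on $u_l(B)\cup Q_l$. On its support, $g_l-q_l-\langle s_l,\cdot\rangle$ is $O(r^2)$ and has gradient $O(r)$. Its product with $\chi_l$ is therefore $O(r^2)$, is $O(r)$-Lipschitz, and has Hölder norm at most $C_r$.

Apply to this product a spline quasi-interpolant that reproduces polynomials of degree $\lceil\beta_l\rceil$ and whose coefficients are a fixed finite combination of nearby grid values [BHR93, Chapter III]. Add back the affine part and call the result $g_l^\circ$. Then

$$|g_l^\circ-g_l|\le C_rh_l^{\beta_l}\le C_r\varepsilon_n\quad\text{on }u_l(B)\cup Q_l.\tag{4}$$

The spline coefficients are $O(r^2)$, and adjacent ones differ by $O(rh_l)$. Take $\lambda=C_0r$ with a large integer $C_0$, and let $\mu_{l\alpha}$ be the rounded moments of $g_l^\circ$. Then $g_l^\circ\in\mathcal K_l$. By (4), every $\tilde g_l\in\mathcal K_l$ satisfies

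$$\Big|\int_{Q_l}(\tilde g_l-g_l)\,y^\alpha dy\Big|\le C_r\varepsilon_n,\qquad|\alpha|<m.\tag{5}$$

*Linearization.* For the current gates put $\delta_l=\hat g_l-g_l$ and

$$e=\sum_{l\ge j}|\delta_l\circ u_l|,\qquad e_0=\frac1n+\sum_{i<j}|\delta_i\circ u_i| .$$

The following estimates hold pointwise on $B$. We have

$$\hat z_l-z_l=\delta_l(u_l)+\hat g_l(\hat u_l)-\hat g_l(u_l),\qquad \hat u_l-u_l=\sum_{i<l}w_{li}(\hat z_i-z_i)+O(1/n).$$

All the $\hat g_l$ are $O(1)$-Lipschitz. By induction, $|\hat u_l-u_l|+|\hat z_l-z_l|$ is $O(e_0)$ for $l<j$ and $O(e+e_0)$ for $l\ge j$. For $l\ge j$ we also have $\nabla\hat g_l=s_l+O(r)$ everywhere, so

$$\hat z_l-z_l-\sum_{j\le i<l}\langle s_l,w_{li}\rangle(\hat z_i-z_i)=\delta_l(u_l)+O(re+e_0).$$

Multiply by $\gamma_l$ and sum over $l\ge j$. By (1), $\gamma_i-\sum_{l>i}\gamma_l\langle s_l,w_{li}\rangle=b_i+O(r^2)$. Hence

$$\hat f-f=\sum_{l\ge j}\gamma_l\,\delta_l\circ u_l+O(re+e_0).$$

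The function $\tilde g_l-\hat g_l$ is $O(r)$-Lipschitz, so replacing $\hat u_l$ by $u_l$ in (3) costs $O(re+e_0)$. Thus, uniformly over $\tilde g_l\in\mathcal K_l$,

$$\Lambda(\tilde g)-f=\sum_{l\ge j}\gamma_l\,(\tilde g_l-g_l)\circ u_l+O(re+e_0).\tag{6}$$

*Contraction.* Write $\|\psi\|=(\mathbb E\int_B\psi^2dx)^{1/2}$. For small $r$ and $i<j$, the map $u_i$ sends $B$ into the cube on which $\hat g_i$ is accurate. It is also part of a coordinate system on $B$, uniformly over $\mathcal U$. A change of variables gives $\|e_0\|\le C_r\varepsilon_n$.

Let $g^+$ be the next iterate and $e^+$ its error. Lemma A.1, the bounds on the density, (4) and (6) give

$$\|\Lambda(g^+)-f\|\le C\|\Lambda(g^\circ)-f\|+C\varepsilon_n\le Cr\|e\|+C_r\varepsilon_n .$$

By (6) again, the same bound holds for $\|\sum_{l\ge j}\gamma_l(g_l^+-g_l)\circ u_l\|$.

The maps $v_l(\zeta)=(u_l(x_0+r\zeta)-y_l)/r$ are within $O(r)$ of $L_l$ in $C^1(2\mathbb B)$. Since $x$ is $j$-regular, Lemma A.2 applies for small $r$, with $\bar\gamma_l=\bar c_l(x)$, to the functions $(g_l^+-g_l)(y_l+r\,\cdot)$. Rescaling multiplies the $L^2(\mathbb B)$ norms on its two sides by the same factor. With (5) we obtain

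$$\|e^+\|\le Cr\|e\|+C_r\varepsilon_n,\qquad \Big(\mathbb E\int_{Q}(g_j^+-g_j)^2\Big)^{1/2}\le C_r(\|e\|+\varepsilon_n).$$

Fix $r$ so small that $Cr\le1/2$. The initial error is bounded, so $\|e\|\le C_r\varepsilon_n$ after $T-1$ updates. The second inequality, applied to the last update, proves the lemma. ∎

**Proof of Theorem 3.3.** The running time was bounded in Section 4.3.

Let $x\in\overline D$. By (N2) there is an index $j$ such that no gate $l\ne j$ of the reference network is critical at $x$. For each such $l$, the value $\bar u_l(x)$ is attained at a point of $D$ where gate $l$ is not critical. This is clear if $x\in D$. If $x\in\partial D$, then $\ker D\bar u_l(x)$ is not contained in the tangent space, so the level set enters $D$ arbitrarily near $x$.

Lemma A.3 now gives cubes and estimates $\hat g_l$ for all $l\ne j$. Choose a small open ball $U\ni x$ with dyadic centre and radius. For all networks near the reference one, $u_l$ maps $U$ into the corresponding cube and is part of a coordinate system on $U$. Therefore

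$$\mathbb E\int_U\big((\hat g_l-g_l)\circ u_l\big)^2dP=O(\varepsilon_n^2),\qquad l\ne j .$$

Consider the guess in Step 2 formed by $U$, $j$, these gates and the rounded true weights. One candidate for gate $j$ is the rounded piecewise Taylor polynomial $p$ of $g_j$. It satisfies

$$|p(\hat u_j)-g_j(u_j)|\le C\big(h_j^{\beta_j}+1/n+|\hat u_j-u_j|\big).$$

The other estimated gates are Lipschitz. So the output of this candidate differs from $f$ by at most

$$C\Big(h_j^{\beta_j}+1/n+\sum_{l\ne j}|(\hat g_l-g_l)\circ u_l|\Big).$$

By Lemma A.1, the fitted predictor $\hat f_U$ satisfies $\mathbb E\int_U(\hat f_U-f)^2dP=O(\varepsilon_n^2)$.

Finitely many such balls cover $\overline D$. Let $\mathcal U$ be the intersection of the corresponding neighbourhoods. For large $n$, each cell of Step 3 that meets $D$ lies in one of the balls. Using on each cell the predictor of such a ball gives expected excess risk $O(\varepsilon_n^2)$. Step 3 minimizes the empirical risk over all cellwise choices, so Lemma A.1 gives the same bound for $\hat f_n$. All constants are uniform over $\mathcal U$. ∎

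It remains to show that degeneracy is exceptional.

**Lemma A.4 (Genericity).** *Let $d\ge3t$, and fix the gates and the inner weights. For almost all outer weights the network is non-degenerate and has a $j$-regular point for each $j$.*

*Proof.* Draw the entries of the outer weights independently and uniformly from $[-K,K]$. Given the weights of the earlier gates, $Du_j(x)$ equals $A_j$ plus a known matrix. So for each $x$ the tuple $(Du_j(x))_{j\le m}$ has bounded support and bounded joint density, uniformly in $x$. It is Lipschitz in $x$ with a deterministic constant.

For $s\le k$, the bounded $s\times k$ matrices with least singular value at most $\rho$ form a set of volume

$$O(\rho^{\,k-s+1}).\tag{7}$$

Indeed, some row of such a matrix lies within $\sqrt s\,\rho$ of the span of the others.

*Step 1: two critical gates.* Take $\rho$-nets of $D$ and of $\partial D$, with $O(\rho^{-d})$ points. Suppose that two gates are critical at a common point. Then at some net point both Jacobians have least singular value $O(\rho)$. On $\partial D$ we restrict them to the tangent space, which is a Lipschitz function of the point. By (7) this has probability $O(\rho^{2(d-t)-d})$, which tends to zero with $\rho$. So (N2) holds almost surely.

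*Step 2: transversality.* Let $Z\subset D$ be the relatively closed set of points that are not transversal. At such a point one Jacobian, or two Jacobians stacked, form a rank-deficient matrix with at most $2t$ rows. By (7), the expected number of grid cubes of side $\rho$ that meet $Z$ is

$$O(\rho^{-d}\rho^{\,d-2t+1})=O(\rho^{-(2t-1)}).$$

By Fatou's lemma, $Z$ almost surely has Hausdorff dimension at most $2t-1<d-t$.

*Step 3: zeros of $c_l$.* Call a *piece* of gate $j$ any nonempty relatively open subset of a set

$$\{x\in D:\ u_j(x)=y,\ Du_j(x)\text{ is onto}\}.$$

A piece is a $C^1$ manifold of dimension $d-t_j$. We claim that, almost surely, no $c_l$ with $l\ge j$ vanishes identically on a piece of gate $j$. This is clear for $c_m=b_m$, so let $l<m$.

By (1), $c_l=\Psi(u_{l+1},\dots,u_m)$. Here $\Psi-b_l$ is a Lipschitz function that depends neither on $b_l$ nor on any $A_k,a_k$. Let $V(\rho)$ be the volume of $\{|\Psi|\le\rho\}$ inside a box containing all possible arguments. Then $\int V(\rho)\,db_l=O(\rho)$. By Fatou's lemma, for almost all $b=(b_1,\dots,b_m)$,

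$$\liminf_{\rho\to0}V(\rho)/\rho<\infty.\tag{8}$$

Condition on such a $b$ and on $(A_i,a_i)_{i\le j}$. This fixes $u_j$. Call a *frame* a compact cube $Q\subset\mathbb R^{t_j}$ together with Lipschitz maps $x_0,\dots,x_{t_j}:Q\to D$ such that, for every $y\in Q$, the points $x_s(y)$ are affinely independent and satisfy $u_j(x_s(y))=y$.

Fix a frame and $y\in Q$. By affine independence, the linear map $(A_k,a_k)\mapsto(A_kx_s(y)+a_k)_s$ is onto. Conditioning gate by gate, we see that the array $(u_k(x_s(y)))_{k>l,\,s}$ has a bounded density, uniformly in $y\in Q$. Hence

$$\mathbb P\big(|c_l(x_s(y))|\le\rho\text{ for all }s\big)=O\big(V(\rho)^{t_j+1}\big).$$

The functions $c_l\circ x_s$ are Lipschitz, with a constant that does not depend on the remaining weights. Take a union bound over a net of $Q$. The probability that they have a common zero in $Q$ is then $O(\rho^{-t_j}V(\rho)^{t_j+1})$ for every small $\rho$. By (8), this probability is zero.

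Countably many frames suffice. Cover the points where $Du_j$ is onto by countably many $C^1$ charts $\chi$ with $u_j(\chi(y,\omega))=y$. Take all frames of the form $x_s(y)=\chi(y,\omega_s)$ with rational $\omega_s$ and rational $Q$. A piece has dimension $d-t_j\ge t_j$, so within one chart it contains $t_j+1$ affinely independent points. After a small displacement along the piece, these are the points $x_s(y)$ of one of our frames. This proves the claim.

*Conclusion.* By Steps 2 and 3, the sets $Z$ and $\{c_l=0\}$, $l\ge j$, are closed and nowhere dense in every piece of gate $j$. So every piece contains a $j$-regular point, which is (N1). Pieces exist because $Z\ne D$. ∎

**Proof of Theorem 3.4.** Lemma A.4 and Theorem 3.3 give everything except the lower bound. Let $j$ attain the maximum in $\phi_n$, and let $x_0$ be a $j$-regular point.

Write $f(x)=H(x,z_j(x))$, where $H$ does not depend on $g_j$. The function $H$ is $C^1$ and Lipschitz in its second argument. Its derivative in that argument at $(x_0,z_j(x_0))$ is $c_j(x_0)\ne0$. So, for $x$ in a small ball around $x_0$, a small change of $z_j$ changes $f$ by a comparable amount. The image under $u_j$ of the restriction of $P$ to this ball has a density bounded below on some cube $Q$.

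Put $h=n^{-1/(2\beta_j+t_j)}$. Place $M\asymp h^{-t_j}$ disjoint smooth bumps of width $h$ and height $\kappa h^{\beta_j}$ in $Q$, and add any subset of them to $g_j$. For small fixed $\kappa$ and large $n$, all the resulting networks lie in $\mathcal U$.

The Varshamov–Gilbert bound gives $2^{M/8}$ subsets that differ pairwise in at least $M/8$ bumps. Their regression functions are at $L^2(P)$ distance at least $c\kappa h^{\beta_j}$ from each other. Their uniform distances are $O(\kappa h^{\beta_j})$, so the Kullback–Leibler divergences between the laws of the samples are $O(n\kappa^2h^{2\beta_j})=O(\kappa^2M)$. For small $\kappa$, Fano's method [Tsy09, Theorem 2.5] bounds the minimax risk below by a constant times $h^{2\beta_j}=\phi_n$. ∎

**Proof of Proposition 3.5.** By (1), every $c_l$ is positive everywhere. So only Steps 1 and 2 of Lemma A.4 are needed. Draw the free weights independently and uniformly from their ranges.

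Suppose that the map from $x$ to the outputs of one layer is an immersion on $\overline D$, as is true of the input layer. Given the weights so far, the gradients $Du_j(x)$ in the next layer have a bounded joint density, uniformly in $x$. There are at least $2d$ of them. By (7) and a net argument, the probability that they fail to span $\mathbb R^d$ at some point is $O(\rho^{d+1}\rho^{-d})$ for every $\rho$, and hence zero. Since $g_j'>0$, the next layer is an immersion too.

Almost surely, then, there is a $k$ such that the Jacobians of all layers have least singular value at least $1/k$ on $\overline D$. Fix $k$ and integrate layer by layer, from the last to the first. This shows that the law of $(Du_j(x))_{j\le m}$, restricted to that event, has a bounded density uniformly in $x$. Steps 1 and 2 apply on each of these events. They give (N2), and they show that every piece contains a transversal point, which gives (N1). ∎
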